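# FINITE GAMMA SUMS AND BEST POSSIBLE MOMENT BOUNDS FOR THE DISTRIBUTION OF A DIRICHLET PROCESS MEAN

Claude

*Autonomous unpublished manuscript*

For a Dirichlet process $P$ with parameter $\alpha$, Hannum, Hollander and Langberg (1981) wrote $\Pr\{\int Z\,dP\le x\}$ as the probability that a limit of weighted sums of independent gamma variables is nonpositive. We give an exact finite form of their identity. Suppose that $k\ge2$, that $\int Z^{2k}d\alpha<\infty$, and that the distribution of $Z$ under $\alpha$ has more than $k$ support points. Then for every $x$ the identity holds with a sum of at most $k+1$ gamma variables, chosen (depending on $x$, $Z$ and $\alpha$) from an explicit one-parameter family determined by the moments of orders $0,\dots,2k$. The extreme values over this family are the best bounds that these moments allow. Our main theorem also covers bounded and half-bounded ranges, parameters with a fixed part, normalized generalized gamma processes, and Pitman–Yor processes of positive strength. Sharp Markov and Cantelli inequalities for Dirichlet means follow.

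*Key words and phrases.* Dirichlet process, Pitman–Yor process, random mean, Chebyshev–Markov–Stieltjes inequalities, canonical representation.

## 1. Introduction and summary.

Let $\alpha$ be a Borel measure of finite mass $\theta>0$ on the real line $R$, and let $P$ be the Dirichlet process of Ferguson (1973) with parameter $\alpha$. For a measurable function $Z$, write $\alpha_Z$ for the image of $\alpha$ under $Z$. Theorem 2.5 of Hannum, Hollander and Langberg (1981) states that if $\int|Z|\,d\alpha<\infty$ and $\alpha_Z$ is not a point mass, then the distribution function (df) of $\int Z\,dP$ satisfies

$$\Pr\Big\{\int Z\,dP\le x\Big\}=\Pr\{T^x\le0\}. \tag{1.1}$$

Here the random variable (rv) $T^x$ has characteristic function (cf) $\exp\{-\int\ln[1-it(Z-x)]\,d\alpha\}$. It is constructed as a limit in law of sums

$$\textstyle\sum_j (z_j-x)W_j, \tag{1.2}$$

where the $W_j$ are independent gamma rv's with shapes $w_j$ and scale 1, and $\sum w_j\delta_{z_j}$ runs through finer and finer discretizations of $\alpha_Z$.

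Later work relaxed the integrability condition to $\int\ln(1+|Z|)\,d\alpha<\infty$ and produced integral formulas for the df (Feigin and Tweedie, 1989; Cifarelli and Regazzini, 1990). Regazzini, Guglielmi and Di Nunno (2002) gave general inversion formulas and approximations with controlled error. The theory was carried to normalized random measures by Regazzini, Lijoi and Prünster (2003), to Pitman–Yor processes by James, Lijoi and Prünster (2008), and to the joint law of mean and variance by Dolera and Favaro (2026). The exact formulas involve the whole of $\alpha_Z$. Finitely many moments have been used to build approximations, both for Dirichlet means (Epifani, Guglielmi and Melilli, 2009) and for gamma convolutions (Furman, Hackmann and Kuznetsov, 2020; Clark, 2026).

We determine exactly what finitely many moments say about (1.1). The results are as follows.

(i) Suppose that $k\ge2$, $\int Z^{2k}d\alpha<\infty$, and $\alpha_Z$ has more than $k$ support points. Corollary 2.7 shows that for each $x$,

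$$\Pr\Big\{\int Z\,dP\le x\Big\}=\Pr\Big\{\sum_j (z_j(s)-x)W_j(s)\le0\Big\}\quad\text{for some } s\in R\cup\{\infty\}. \tag{1.3}$$

The sum has at most $k+1$ terms. Its nodes and shapes are explicit functions of $s$ and of $\int Z^r d\alpha$, $0\le r\le 2k$. The value of $s$ is not explicit, but the infimum and supremum of the right side over $s$ are the best possible bounds for the df, given these moments. An extremal problem over an infinite-dimensional set of parameters is thus reduced to a problem in one real variable.

(ii) Theorem 2.6, our main result, gives the same reduction for $n$ moments on any closed interval ($n$ even for the whole line), apart from some degenerate values of $x$ when $n\le2$. Any part of $\alpha_Z$ may be held fixed, and that part needs only the integrability required for $\int Z\,dP$ to exist. The theorem also holds for normalized generalized gamma processes and for Pitman–Yor processes with $\theta>0$. On a compact interval its bound on the number of atoms, with endpoints counted as halves, cannot be lowered.

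(iii) Corollary 2.8 gives the sharp Markov and Cantelli inequalities for Dirichlet means of given mass, with beta distributions as the extremal laws. Corollary 2.9 gives a finite form of (1.1) when only $\int|Z|\,d\alpha$ is assumed finite.

The model for these results is the Chebyshev–Markov–Stieltjes theorem, by which the canonical representations of a moment sequence bound the df of every measure with those moments (Karlin and Studden, 1966; Krein and Nudel'man, 1977). That theorem concerns a linear functional of the measure, whereas (1.1) is nonlinear in $\alpha_Z$. We differentiate (1.1) with respect to the parameter and count the sign changes of the derivative. Székely and Bakirov (2003) used differentiation together with unimodality in an extremal problem for Gaussian quadratic forms with given mean. To handle any number of moments we prove that a smoothed gamma convolution density crosses a polynomial of degree $d$ at most $d+2$ times (Lemma 2.2). The factorization used in that proof is taken from the work of Simon (2015) and Kwaśnicki (2020) on bell-shaped densities.

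## 2. A finite form for the distribution of $\int Z\,dP$.

We begin with two lemmas on crossings. For a real function $u$ on a subset of $R$, let $S(u)$ be the supremum of the integers $k$ for which there are points $y_0<\dots<y_k$ with $u(y_{j-1})u(y_j)<0$, $1\le j\le k$. An upper bound on $S$ is preserved under pointwise limits. We say that $f$ has the *crossing property* if

$$S(f-p)\le d+2\quad\text{for every } d\ge0 \text{ and every polynomial } p \text{ of degree at most } d.$$

**LEMMA 2.1.** *Let $g$ be continuous on $R$, and suppose that $g(y)$ and $g(-y)$ are nonconstant completely monotone functions of $y>0$. Then $g$ has the crossing property.*

PROOF. Take $d+1$ distinct nonzero points. Call the positive ones $y_1,\dots,y_l$ and the negative ones $-v_1,\dots,-v_k$. The functions

$$C_+(y)=\frac{-g'(y)}{\prod_i(y+v_i)},\qquad C_-(v)=\frac{g'(-v)}{\prod_i(v+y_i)}$$

are positive and completely monotone on $(0,\infty)$ and tend to zero at infinity. Hence their derivatives of order $r$ have the strict sign $(-1)^r$. With square brackets denoting divided differences, the divided difference of $g'$ at our $d+1$ points equals

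$$-C_+[y_1,\dots,y_l]+(-1)^{k+l-1}C_-[v_1,\dots,v_k],$$

where a term with no points is omitted. Each term present has the strict sign $(-1)^l$, so the sum is not zero.

If $p$ has degree at most $d$, the corresponding divided difference of $p'$ is zero. Therefore $g'-p'$ has at most $d$ zeros in $R\setminus\{0\}$. By Rolle's theorem, the open interval between two zeros of $g-p$ contains either the origin or a zero of $g'-p'$. So $g-p$ has at most $d+2$ zeros. □

Let $\mathcal T$ be the weak closure of the set of laws of finite sums $\sum c_jW_j$, with real $c_j$ and independent gamma rv's $W_j$. Below, $N$ is a standard normal rv independent of everything else.

**LEMMA 2.2.** *If the law of $T$ is in $\mathcal T$ and $\varepsilon>0$, then the density of $T+\varepsilon N$ has the crossing property.*

PROOF. Suppose that $f$ is bounded and continuous and has the crossing property. Let $X$ be standard exponential, let $c>0$, and put $f_c(y)=Ef(y-cX)$. For a polynomial $p$, the function $e^{y/c}(f_c-p)(y)$ tends to zero at $-\infty$ and has derivative $c^{-1}e^{y/c}(f-p-cp')(y)$. By the mean value theorem,

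$$S(f_c-p)\le S(f-p-cp').$$

So $f_c$ has the crossing property, and by reflection the same is true for $c<0$. The property is also preserved by translation. By the central limit theorem for exponential rv's, it is therefore preserved by convolution with a normal law.

The density of $T+\varepsilon N$ at a given point is weakly continuous in the law of $T$. We may thus assume that $T=T_+-T_-$, where $T_\pm$ are independent finite sums of gamma rv's with positive coefficients. By adding terms with arbitrarily small coefficients, we may also assume that the shapes in each sum add up to a positive integer.

Let the terms of $T_+$ have rates $b_j$ and shapes $a_j$. Put $M=\sum a_j$ and $B(b)=\sum_{b_j\le b}a_j$. Then

$$Ee^{-sT_+}=\exp\Big\{-\int_0^\infty\Big(\frac1b-\frac1{b+s}\Big)B(b)\,db\Big\}. \tag{2.1}$$

Write $B=\sum_{i=1}^{M-1}1_{\{B\ge i\}}+v$. Each indicator is that of a half-line and contributes to (2.1) the transform of an exponential law. The remainder satisfies $0\le v\le1$, vanishes near zero, and equals 1 for large $b$.

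Steutel's theorem (Steutel and van Harn, 2004, Section VI.3) states that if $0\le v\le1$ and $\int_0^1v(b)b^{-1}db<\infty$, then (2.1) with $v$ in place of $B$ equals $\int(1+s/b)^{-1}\omega_+(db)$ for a probability measure $\omega_+$ on $(0,\infty]$. In our case this function is $O(1/s)$ as $s\to\infty$, so $\int b\,\omega_+(db)<\infty$. Treat $T_-$ in the same way, obtaining $\omega_-$.

It follows that $T$ is distributed as a sum of independent rv's, of which all but one are multiples of exponentials. The remaining one has density

$$g(y)=\iint\frac{bb'}{b+b'}\big(e^{-by}1_{\{y\ge0\}}+e^{b'y}1_{\{y<0\}}\big)\,\omega_+(db)\,\omega_-(db').$$

This function is bounded and satisfies the hypotheses of Lemma 2.1. The first paragraph completes the proof. □

We next describe the processes to be treated. Fix $0\le\sigma<1$ and $\theta>0$. Let $\rho(du)=u^{-1-\sigma}e^{-u}du/\Gamma(1-\sigma)$ on $(0,\infty)$, and for $\operatorname{Re}s\ge0$ let

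$$\psi(s)=\int(1-e^{-su})\rho(du)=\begin{cases}\ln(1+s),&\sigma=0,\\ \{(1+s)^\sigma-1\}/\sigma,&\sigma>0.\end{cases}$$

For real $y$ we have $\operatorname{Re}\psi(iy)\ge0$ and $|\psi(iy)|\le\min\{|y|,3\psi(|y|)\}$.

Given a positive rv $\tau$, let $(\xi_j,u_j)$ be the points of a Poisson process with intensity $\tau\,\alpha\times\rho$, and put $P=\sum u_j\delta_{\xi_j}/\sum u_j$. We allow three cases.

(D) $\sigma=0$ and $\tau=1$. This is the Dirichlet process (Ferguson, 1973, Section 4).

(G) $\sigma>0$ and $\tau=1$. This is the normalized generalized gamma process.

(PY) $\sigma>0$ and $\tau$ is gamma with shape and rate $\theta/\sigma$. This is the Pitman–Yor process with discount $\sigma$, strength $\theta$ and base $\alpha/\theta$ (Pitman and Yor, 1997, Proposition 21).

Call a measure $\beta$ on $R$ *admissible* if it has mass $\theta$ and $\int\psi(|z|)\,d\beta<\infty$. Let $(z_j,u_j)$ be the points above with $\beta$ in place of $\alpha$, and set

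$$T^x_\beta=\sum u_j(z_j-x),\qquad F_\beta(x)=\Pr\{T_\beta^x\le0\}.$$

Admissibility makes the series absolutely convergent with probability one. Since $0<\sum u_j<\infty$,

$$\Pr\Big\{\int Z\,dP\le x\Big\}=F_{\alpha_Z}(x) \tag{2.2}$$

whenever $\alpha_Z$ is admissible. This is the known general form of (1.1). In case (D), if $\beta=\sum w_j\delta_{z_j}$ has finite support, then $T^x_\beta$ is distributed as (1.2).

With $\Lambda(s)=Ee^{-s\tau}$, the cf of $T^x_\beta$ is

$$\phi_\beta(t)=\Lambda(A_\beta(t)),\qquad A_\beta(t)=\int\psi(-it(z-x))\,d\beta(z).$$

Since $E\tau=1$, the function $\phi^*_\beta=-\Lambda'(A_\beta)$ is also a cf. It belongs to the rv $T^*_\beta$ defined like $T^x_\beta$, but with the size-biased law of $\tau$. Explicitly, $-\Lambda'(s)$ equals $e^{-s}$ in cases (D) and (G), and $(1+\sigma s/\theta)^{-1-\theta/\sigma}$ in case (PY).

**LEMMA 2.3.** *Let $\beta$ be admissible and not concentrated at $x$.*

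(i) *There are $C,\delta>0$ such that $|\phi_\gamma^*(t)|\le C(1+|t|)^{-\sigma-\delta}$ for all $t$ and all admissible $\gamma\ge\beta/2$.*

(ii) *The law of $T^x_\beta$ has no atoms. Moreover, if $\beta=\nu+\lambda$, the measures $\nu+\lambda_j$ are admissible, $\lambda_j\to\lambda$ weakly, and $\sup_j\int|z|\,d\lambda_j<\infty$, then $F_{\nu+\lambda_j}(x)\to F_\beta(x)$.*

(iii) *The law of $T^*_\beta$ is in $\mathcal T$.*

PROOF. (i) For some $\eta>0$ we have $\beta\{|z-x|\ge\eta\}>0$. Hence, for large $|t|$ and uniformly in $\gamma$, $\operatorname{Re}A_\gamma(t)$ exceeds a positive multiple of $\ln|t|$ if $\sigma=0$, and of $|t|^\sigma$ if $\sigma>0$. Now use $|\Lambda'(s)|\le|\Lambda'(\operatorname{Re}s)|$.

(ii) The same estimate shows that $\phi_\beta(t)\to0$ as $|t|\to\infty$, which excludes atoms. The function $z\mapsto\psi(-it(z-x))$ is continuous and $o(|z|)$ at infinity, so $A_{\nu+\lambda_j}(t)\to A_\beta(t)$. The continuity theorem gives the assertion.

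(iii) Approximate $z-x$ pointwise by simple functions of no larger absolute value. By dominated convergence, it suffices to treat $\beta$ with finite support. Case (D) is then immediate, whatever the total mass.

In case (G), differentiation verifies that

$$\psi(s)=\frac{\sin\pi\sigma}{\pi}\int_1^\infty\ln(1+s/b)\,(b-1)^{\sigma-1}db .$$

Truncating this integral exhibits $\phi^*_\beta$ as a limit of cf's of the kind occurring in case (D).

In case (PY), write $\beta=\theta\sum p_j\delta_{x+c_j}$, so that

$$\phi^*_\beta(t)=\Big\{\sum p_j(1-itc_j)^\sigma\Big\}^{-(\theta+\sigma)/\sigma}.$$

Let $R_j$ be independent positive stable rv's with $Ee^{-sR_j}=\exp(-p_js^\sigma)$, and let $V=\sum c_jR_j/\sum R_j$. For small real $w$, the rv $\sum(1-wc_j)R_j$ has the law of $\{\sum p_j(1-wc_j)^\sigma\}^{1/\sigma}\sum R_j$. Taking expected logarithms gives

$$E\ln(1-wV)=\sigma^{-1}\ln\sum p_j(1-wc_j)^\sigma .$$

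Both sides are analytic in a strip about the imaginary axis. Hence $\phi_\beta^*(t)=\exp\{-(\theta+\sigma)E\ln(1-itV)\}$, which is again a cf of the kind occurring in case (D). (This last identity is a form of Theorem 2.1 of James, Lijoi and Prünster, 2008.) □

The next result describes how the df responds to a change of parameter.

**THEOREM 2.4.** *Let $\beta$ be admissible and give positive mass to both $(-\infty,x)$ and $(x,\infty)$. Define*

$$\Phi(z)=\frac1{2\pi}\int_{-\infty}^\infty\phi^*_\beta(t)\,\frac{\psi(-it(z-x))}{it}\,dt. \tag{2.3}$$

(i) *$\Phi$ is real and continuous. If $\beta'$ is admissible, $\beta'-\beta$ has compact support, and $\beta_r=(1-r)\beta+r\beta'$, then*

$$\lim_{r\downarrow0}r^{-1}\{F_{\beta_r}(x)-F_\beta(x)\}=\int\Phi\,d(\beta'-\beta).$$

(ii) *$\Phi$ is differentiable on $R\setminus\{x\}$. If $n\ge1$ and $q$ is a polynomial of degree at most $n$, then $S(q'-\Phi')\le n+1$ on this set, and $q'-\Phi'$ does not vanish identically on any open interval.*

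PROOF. (i) By Lemma 2.3(i) and the bounds on $\psi$, the integrand in (2.3) has an integrable majorant, uniformly for $z$ in a compact set. This remains true with $\phi^*_{\beta_s}$ in place of $\phi^*_\beta$, uniformly for $0\le s\le\frac12$. Thus $\Phi$ is continuous. It is real because changing $t$ to $-t$ conjugates the integrand.

The inversion formula of Gil-Pelaez (1951) states that an rv $T$ with cf $\phi$ and no atom at zero satisfies

$$\Pr\{T\le0\}=\frac12-\frac1{2\pi}\lim_{K\to\infty}\int_{1/K<|t|<K}\frac{\phi(t)}{it}\,dt.$$

Apply it to $T^x_{\beta_r}$ and $T^x_\beta$, and use

$$\phi_{\beta_r}-\phi_\beta=-(A_{\beta'}-A_\beta)\int_0^r\phi^*_{\beta_s}\,ds.$$

Dominated convergence and Fubini's theorem give the stated limit.

(ii) For $c\ne0$, differentiation under the integral gives $\Phi'(x+c)=-h(c)$, where

$$h(c)=\frac1{2\pi}\int_{-\infty}^\infty\phi_\beta^*(t)(1-itc)^{\sigma-1}dt. \tag{2.4}$$

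For complex $c$ in a compact subset of $\{\operatorname{Re}c\ne0\}$, the number $1-itc$ avoids $(-\infty,0]$, and the integrand is uniformly $O((1+|t|)^{-1-\delta})$. This justifies the differentiation and shows that $h$ is analytic on each open half-line. By dominated convergence, $h(c)\to0$ as $c\to\pm\infty$.

Let $f_\varepsilon$ be the density of $T^*_\beta+\varepsilon N$. Let $G$ be gamma with shape $1-\sigma$ and scale 1, and let $k_c$ be the density of $cG$. Inserting the factor $e^{-\varepsilon^2t^2/2}$ in (2.4) produces

$$h_\varepsilon(c)=Ef_\varepsilon(-cG)=Ek_c(-T^*_\beta-\varepsilon N),$$

and $h_\varepsilon(c)\to h(c)$ as $\varepsilon\to0$. Conditionally on the mixing variable, $T^*_\beta$ is a difference of two independent unbounded nonnegative rv's. It therefore takes each sign with positive probability, and Fatou's lemma gives

$$h(c)\ge E\big[k_c(-T^*_\beta);\,cT^*_\beta<0\big]>0 .$$

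If $h$ agreed with a polynomial on an open interval, it would do so on a whole half-line. This is impossible for a positive function that tends to zero, and the last assertion of (ii) follows.

It remains to prove that $h$ has the crossing property, for we can then take $d=n-1$. The formula $h_\varepsilon(c)=Ef_\varepsilon(-cG)$ defines a continuous function on all of $R$. Given $p$ of degree at most $d$, choose a polynomial $\tilde p$ of degree at most $d$ with $E\tilde p(-cG)=p(c)$, and put $v=f_\varepsilon-\tilde p$. By Lemmas 2.2 and 2.3(iii), $S(v)\le d+2$. For $c>0$,

$$(h_\varepsilon-p)(\pm c)=\frac{c^{\sigma-1}}{\Gamma(1-\sigma)}\int_0^\infty v(\mp y)\,y^{-\sigma}e^{-y/c}\,dy .$$

A Laplace transform has no more sign changes on $(0,\infty)$ than the function transformed (Karlin, 1968, Chapter 5).

Both $v$ and $h_\varepsilon-p$ are continuous and equal $v(0)$ at the origin. If $v(0)\ne0$, the number of sign changes of each is the sum of its numbers on the two half-lines. Hence $S(h_\varepsilon-p)\le S(v)\le d+2$. If $v(0)=0$, add a constant to $p$ and let that constant tend to zero. Finally, let $\varepsilon\to0$. □

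We now introduce the moment classes. Let $n\ge1$, and let $I$ be a nondegenerate compact interval, a closed half-line, or $R$. If $I=R$, we take $n$ even. Left half-lines are treated by reflection and are omitted from the definitions and proofs.

The *index* $\operatorname{ind}\lambda$ of a measure on $I$ counts its support points, with weight 2 for an interior point of $I$ and weight 1 for an endpoint. It may be infinite. Write $m_r(\lambda)=\int z^r d\lambda$.

Let $\mu$ be a finite measure on $I$ with $\int|z|^nd\mu<\infty$. Let $\mathcal M$ be the set of all such measures whose moments $m_0,\dots,m_n$ equal those of $\mu$. A measure $\lambda$ on $I$ is *canonical of order $n$* for $\mu$ if either

(a) $\lambda\in\mathcal M$ and $\operatorname{ind}\lambda\le n+2$; or

(b) $I$ is unbounded, $\operatorname{ind}\lambda\le n+1$, $m_r(\lambda)=m_r(\mu)$ for $r<n$, and $m_n(\lambda)\le m_n(\mu)$.

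Alternative (b) is the usual allowance for an atom at infinity. The set $\mathcal C$ of canonical measures depends only on $I$ and $m_0(\mu),\dots,m_n(\mu)$.

A measure has index at most $k$ if and only if some nonzero polynomial of degree at most $k$, nonnegative on $I$, vanishes on its support. This polynomial may be chosen to have no other zeros in $I$.

If $\operatorname{ind}\mu\le n$, then $\mu$ is already canonical and there is nothing to reduce. We therefore assume $\operatorname{ind}\mu>n$. Equivalently,

$$\int q\,d\mu>0\quad\text{for every nonzero polynomial } q\ge0 \text{ on } I \text{ of degree at most } n. \tag{2.5}$$

Every member of $\mathcal M$ then has index greater than $n$. Also, by the supporting hyperplane theorem, $\mathbf m=(m_0(\mu),\dots,m_n(\mu))$ is an interior point of the convex cone $\mathcal K$ of moment vectors of measures on $I$.

The following facts belong to classical moment theory (Karlin and Studden, 1966). We include the short proofs.

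**LEMMA 2.5.** *Let $I$ be compact and $\operatorname{ind}\mu>n$.*

(i) *If $\Phi$ is continuous and $\lambda$ maximizes $\int\Phi\,d\lambda$ over $\mathcal M$, then there is a polynomial $q$ of degree at most $n$ with $q\ge\Phi$ on $I$ and $q=\Phi$ on the support of $\lambda$.*

(ii) *$\mathcal M$ has at least one and at most two members of index at most $n+1$.*

(iii) *In the weak topology, $\mathcal C$ is homeomorphic to a circle.*

PROOF. (i) For $\mathbf c\in\mathcal K$, let $H(\mathbf c)$ be the largest integral of $\Phi$ against a measure with moment vector $\mathbf c$. This function is finite, concave and positively homogeneous. It has a supergradient $\mathbf q$ at the interior point $\mathbf m$. By homogeneity, $H(\mathbf c)\le\mathbf q\cdot\mathbf c$ on $\mathcal K$, with equality at $\mathbf m$. Let $q$ have coefficient vector $\mathbf q$. Point masses give $q\ge\Phi$, and equality at $\mathbf m$ gives $\int(q-\Phi)\,d\lambda=0$.

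(ii) By (i), a maximizer of $m_{n+1}$ over the compact set $\mathcal M$ has index at most $n+1$. Conversely, let $\lambda\in\mathcal M$ have index at most $n+1$. Choose $q\ge0$ on $I$, of degree at most $n+1$, whose zeros in $I$ are the support points of $\lambda$. By (2.5) its degree is exactly $n+1$. A member of $\mathcal M$ that integrates $q$ to zero is carried by these points, and equals $\lambda$ by the Vandermonde determinant. So $\lambda$ is the unique maximizer or the unique minimizer of $m_{n+1}$.

(iii) The image $D$ of $\mathcal M$ under $(m_{n+1},m_{n+2})$ is a compact convex subset of the plane. If it had no interior, some nonzero polynomial $p=c_1z^{n+1}+c_2z^{n+2}$ would have a constant integral over $\mathcal M$. By (i), there would be polynomials $q_1\ge p\ge q_2$ of degree at most $n$ that agree on the support of $\mu$. Then (2.5) would force $q_1=q_2=p$, which is absurd. Hence the boundary of $D$ is homeomorphic to a circle.

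If $\lambda$ is mapped to this boundary, it maximizes the integral of some such $p$, and (i) gives $\operatorname{ind}\lambda\le n+2$. Conversely, for $\lambda\in\mathcal C$ choose $q\ge0$ on $I$, of degree at most $n+2$, whose zeros in $I$ are the support points of $\lambda$. Its degree exceeds $n$, so it defines a supporting line of $D$ at the image of $\lambda$. As in (ii), no other member of $\mathcal M$ has the same image. Thus $\mathcal C$ is compact and is mapped continuously and bijectively onto the boundary of $D$. □

We come to the main result.

**THEOREM 2.6.** *Let $P$ be a process of type* (D), (G) *or* (PY), *and let $\alpha_Z$ be admissible. Write $\alpha_Z=\nu+\mu$, where $\nu$ is a measure on $R$, possibly zero, and $\mu$ is a measure on $I$ with $\int|z|^nd\mu<\infty$ and $\operatorname{ind}\mu>n$. Here $n\ge1$, and $n$ is even if $I=R$. Let $x$ be such that*

$$\nu+\lambda\ \text{ is not concentrated at } x \text{ for any }\lambda\in\mathcal C. \tag{2.6}$$

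*Put $L(x)=\inf_{\lambda\in\mathcal C}F_{\nu+\lambda}(x)$ and $U(x)=\sup_{\lambda\in\mathcal C}F_{\nu+\lambda}(x)$.*

(i) *There is a canonical measure $\lambda\in\mathcal C$ such that*

$$\Pr\Big\{\int Z\,dP\le x\Big\}=\Pr\{T^x_{\nu+\mu}\le0\}=\Pr\{T^x_{\nu+\lambda}\le0\}. \tag{2.7}$$

(ii) *The resulting bounds*

$$L(x)\le\Pr\Big\{\int Z\,dP\le x\Big\}\le U(x) \tag{2.8}$$

*are best possible: $L(x)$ and $U(x)$ are the infimum and supremum of $F_{\nu+\mu'}(x)$ over $\mu'\in\mathcal M$.*

(iii) *If $\mu$ is not itself canonical and $\alpha_Z$ gives positive mass to both $(-\infty,x)$ and $(x,\infty)$, then both inequalities in* (2.8) *are strict.*

A measure that shares the moments $m_0,m_1,m_2$ of a point mass is that point mass. Condition (2.6) therefore holds for every $x$ if $n\ge3$, or if $n=2$ and $I$ is compact. It also holds whenever $\nu$ has mass outside $\{x\}$.

PROOF. The first equality in (2.7) is (2.2).

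*Compact $I$.* A point mass in $\mathcal M$ is canonical. So by (2.6) and Lemma 2.3(ii), the function $\lambda\mapsto F_{\nu+\lambda}(x)$ is continuous on the compact convex set $\mathcal M$. Let $\lambda$ be a maximizer, and put $\beta=\nu+\lambda$.

Suppose first that $\beta$ has mass on both sides of $x$, and define $\Phi$ by (2.3). Theorem 2.4(i) gives $\int\Phi\,d(\lambda'-\lambda)\le0$ for every $\lambda'\in\mathcal M$. By Lemma 2.5(i), there is a polynomial $q$ of degree at most $n$ such that $u=q-\Phi$ is nonnegative on $I$ and vanishes on the support of $\lambda$.

Take any support points $z_1<\dots<z_k$ of $\lambda$. They cut the interior of $I$ into open intervals, and by Theorem 2.4(ii) each of these contains a point where $u>0$. Apply the mean value theorem between each $z_j$ and the neighboring chosen points, splitting the interval at $x$ when necessary. This gives a negative value of $u'$ to the left of $z_j$, unless $z_j$ is the left endpoint of $I$. It also gives a positive value to the right of $z_j$, unless $z_j$ is the right endpoint.

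Read from left to right, these values alternate in sign. There are two for each interior $z_j$ and one for each endpoint. Since $S(u')\le n+1$, there are at most $n+2$ of them. Hence $\operatorname{ind}\lambda\le n+2$, and $\lambda$ is canonical.

Suppose next that $\beta$ is carried by $(-\infty,x]$ or by $[x,\infty)$. Then $F_\beta(x)$ is 1 or 0, respectively. Let $J$ be the intersection of that half-line with $I$. It is nondegenerate because $\operatorname{ind}\lambda>1$. There is a measure $\lambda'\in\mathcal M$, carried by $J$, whose index relative to $J$ is at most $n+1$: either $\lambda$ is one, or Lemma 2.5(ii) applied on $J$ supplies one. At most one endpoint of $J$ is interior to $I$, so $\lambda'\in\mathcal C$. Since $\nu+\lambda'$ is carried by the same half-line, $F_{\nu+\lambda'}(x)=F_\beta(x)$.

Thus the maximum over $\mathcal M$ is attained on $\mathcal C$. The same argument with $-\Phi$ applies to the minimum, and (ii) follows. Since $\mathcal C$ is connected, every intermediate value is attained on $\mathcal C$, which proves (i). We also showed that a maximizer or minimizer $\lambda$ is canonical whenever $\nu+\lambda$ has mass on both sides of $x$. This proves (iii).

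*Unbounded $I$.* Let $I_j=I\cap[-j,j]$, let $\mu_j$ be the restriction of $\mu$ to $I_j$, and let $\nu_j=\nu+\mu-\mu_j$. For large $j>|x|$, the index of $\mu_j$ relative to $I_j$ exceeds $n$. Condition (2.6) also holds for $(\nu_j,\mu_j,I_j)$, since a failure would force $\mu_j=\mu$ and hence a failure for $(\nu,\mu,I)$. The compact case gives measures $\lambda_j$, canonical for $\mu_j$ on $I_j$, with

$$F_{\nu+\mu}(x)=F_{\nu_j+\lambda_j}(x). \tag{2.9}$$

The integrals $\int|z|^nd\lambda_j$ are bounded, because $n$ is even or $I$ is bounded below. Pass to a subsequence along which the number of atoms is constant, their masses converge, and their positions converge in $[-\infty,\infty]$. Then $\lambda_j$ converges weakly to a measure $\lambda$ on $I$.

If all positions stay bounded, they eventually avoid $\pm j$, and $\lambda$ satisfies (a). Otherwise at least one atom is lost, so $\operatorname{ind}\lambda\le n+1$. The moments of order less than $n$ then converge by uniform integrability, and $m_n(\lambda)\le m_n(\mu)$ by Fatou's lemma, so $\lambda$ satisfies (b). In both cases $\lambda\in\mathcal C$. Applying Lemma 2.3(ii) to $\mu-\mu_j+\lambda_j\to\lambda$ in (2.9) proves (i).

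Part (i) applies to every member of $\mathcal M$, and first absolute moments are bounded on $\mathcal M$. By Lemma 2.3(ii), part (ii) will follow once each $\lambda$ satisfying (b) is shown to be a weak limit of members of $\mathcal M$. Put

$$\lambda^{(j)}=\lambda+\{m_n(\mu)-m_n(\lambda)\}\,j^{-n}\delta_j .$$

Its moment vector $\mathbf m_j$ tends to the interior point $\mathbf m$ of $\mathcal K$. Given $0<r<1$, the vector $\mathbf m+r^{-1}(1-r)(\mathbf m-\mathbf m_j)$ is therefore, for large $j$, the moment vector of a measure $\kappa$ on $I$. The measure $(1-r)\lambda^{(j)}+r\kappa$ belongs to $\mathcal M$, dominates $(1-r)\lambda$, and has the same mass as $\lambda$. It thus tends to $\lambda$ as $r\to0$.

Finally, if $\mu$ is not canonical, then for large $j$ the index of $\mu_j$ relative to $I_j$ exceeds $n+2$. Under the hypotheses of (iii), the compact case applied to $(\nu_j,\mu_j,I_j)$ gives members of $\mathcal M$ with strictly larger and strictly smaller values of the df at $x$. This proves (iii). □

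For compact $I$, the number $n+2$ in (a) cannot be replaced by $n+1$. Indeed, in the situation of (iii), $F_{\nu+\mu'}(x)$ fills a nondegenerate interval as $\mu'$ ranges over $\mathcal M$. By Lemma 2.5(ii), measures of index at most $n+1$ account for at most two of its values.

The fixed part $\nu$ accommodates data. After observations $X_1,\dots,X_l$, the posterior of a Dirichlet process has parameter $\alpha+\sum\delta_{X_i}$. With $\nu=\sum\delta_{Z(X_i)}$, the bounds (2.8) are the exact lower and upper posterior probabilities of $\{\int Z\,dP\le x\}$ over all Dirichlet priors with $\alpha_Z\in\mathcal M$, provided the range of $Z$ contains $I$.

From now on $P$ is a Dirichlet process. Here $T^0$ has cumulants $(r-1)!\,m_r(\alpha_Z)$ and moments $\theta(\theta+1)\cdots(\theta+r-1)E(\int Z\,dP)^r$, whenever $\int|Z|^rd\alpha<\infty$. Given $\theta$, prescribing the first $n$ moments of $\alpha_Z$ is therefore the same as prescribing those of $\int Z\,dP$.

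For $I=R$ and $n=2k$, the canonical measures are the classical quadrature rules built on quasi-orthogonal polynomials (Akhiezer, 1965, Chapter 1). Let $\pi_0,\dots,\pi_k$ be the monic orthogonal polynomials of $\alpha_Z$, and let $e_i=\int\pi_i^2\,d\alpha_Z$. Put

$$Q_s(z)=(z-s)\pi_k(z)-\frac{e_k}{e_{k-1}}\pi_{k-1}(z)\quad(s\in R),\qquad Q_\infty=\pi_k .$$

Let $z_j(s)$ be the zeros of $Q_s$, which are real and simple, and set

$$w_j(s)=\Big\{\sum_{i=0}^k\pi_i(z_j(s))^2/e_i\Big\}^{-1}.$$

The measures $\sum_jw_j(s)\delta_{z_j(s)}$ with $s\in R$ are exactly those satisfying (a). The Gauss rule, $s=\infty$, is the only one satisfying (b). Let $W_j(s)$ be independent gamma rv's with shapes $w_j(s)$ and scale 1.

**COROLLARY 2.7.** *Let $k\ge2$ and $\int Z^{2k}d\alpha<\infty$, and let $\alpha_Z$ have more than $k$ support points. Then* (1.3) *holds for every $x$. The infimum $L_k(x)$ and supremum $U_k(x)$ of its right side over $s$ are the best bounds for $\Pr\{\int Z\,dP\le x\}$ in terms of $\int Z^rd\alpha$, $0\le r\le2k$.*

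*If $\alpha_Z$ has infinite support, has moments of all orders, and is determined by them, then $L_k(x)$ and $U_k(x)$ both tend to $\Pr\{T^x\le0\}$ as $k\to\infty$.*

PROOF. Apply Theorem 2.6 with $\nu=0$, $I=R$ and $n=2k$. For the last assertion, let $\lambda_k$ be any canonical measure of order $2k$. Each moment of $\lambda_k$ eventually equals that of $\alpha_Z$, so $\lambda_k\to\alpha_Z$ weakly with bounded second moments. Lemma 2.3(ii) gives $F_{\lambda_k}(x)\to F_{\alpha_Z}(x)$. □

With one or two moments, the bounds involve only the incomplete beta function. For $0<p<1$, let $B_p$ have the beta distribution with parameters $\theta p$ and $\theta(1-p)$. Let $B_p^*$ be $B_p$ standardized to mean 0 and variance 1. Put $m=\theta^{-1}\int Z\,d\alpha=E\int Z\,dP$.

**COROLLARY 2.8.** (i) *If $Z\ge0$ and $0<m<x<\infty$, then*

$$\Pr\Big\{\int Z\,dP>x\Big\}\le\sup_{0<p<1}\Pr\{B_p>px/m\}. \tag{2.10}$$

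(ii) *If $\int Z^2d\alpha<\infty$, $\int Z\,dP$ has variance $v>0$, and $y\ne0$, then*

$$\inf_{0<p<1}\Pr\{B^*_p\le y\}\le\Pr\Big\{\int Z\,dP\le m+y\sqrt v\Big\}\le\sup_{0<p<1}\Pr\{B^*_p\le y\}.$$

*For each $\theta$, none of these bounds can be improved.*

PROOF. (i) Take $\nu=0$, $I=[0,\infty)$ and $n=1$. The canonical measures are $\theta(1-p)\delta_0+\theta p\delta_{m/p}$ with $0<p<1$, and $\theta\delta_z$ with $0\le z\le m$. So (2.6) holds. The Dirichlet mean is distributed as $mB_p/p$ for the first kind, and is the constant $z<x$ for the second. Apply Theorem 2.6(ii).

(ii) Take $\nu=0$, $I=R$ and $n=2$. The measures satisfying (a) have two atoms, the upper one of arbitrary mass $\theta p$. The corresponding Dirichlet mean is distributed as $m+\sqrt v\,B_p^*$. The only measure satisfying (b) is $\theta\delta_m$, so (2.6) holds. This measure is the weak limit of the others as $p\to0$, and by Lemma 2.3(ii) it does not affect the infimum or the supremum. □

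As an example, let $\theta=1$ in (2.10) and write $p=ym/x$. Only $0<y<1$ contributes, and

$$\frac xm\Pr\{B_p>y\}=\frac{\sin\pi p}{\pi p}\int_y^1\frac yu\Big(\frac u{1-u}\Big)^pdu .$$

Since $y/u\le1$, this tends to $y\ln(1/y)$ uniformly in $y$ as $x/m\to\infty$. The sharp bound is therefore asymptotic to $m/(ex)$, where Markov's inequality gives $m/x$.

We close by returning to the integrability hypothesis of Hannum, Hollander and Langberg.

**COROLLARY 2.9.** *Let $\int|Z|\,d\alpha<\infty$ and $n\ge2$. Suppose that the restriction of $\alpha_Z$ to $[a,b]$ has more than $n$ support points. Then for every $x$,* (1.1) *holds with $T^x$ replaced by a sum* (1.2) *of at most $n/2+6$ terms, in which $\sum w_j\delta_{z_j}=\lambda_-+\lambda_0+\lambda_+$. Here $\lambda_0$ is canonical of order $n$ on $[a,b]$ for that restriction. The measures $\lambda_-$ and $\lambda_+$ are canonical of order 1, on $(-\infty,a]$ and $[b,\infty)$, for the restrictions of $\alpha_Z$ to $(-\infty,a)$ and $(b,\infty)$; they are zero when those restrictions are zero.*

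PROOF. Apply Theorem 2.6(i) to each nonzero tail in turn, holding the rest of the parameter fixed. A nonzero tail has index at least 2, and (2.6) holds because the middle part is not a point mass. Then apply the theorem to the middle part, where (2.6) holds because $n\ge2$. Each tail contributes at most two atoms, and the middle part at most $n/2+2$. □
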